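# Solving the Friedkin-Johnsen Model on Signed Graphs from a Sample of the Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Sun, Xu, Li, and Zhang approximate the equilibrium opinions of the signed Friedkin-Johnsen model, and five measures of conflict, disagreement, and polarization, in $\tilde O(m)$ time on a graph with $n$ nodes and $m$ edges. We improve these bounds with randomized algorithms for simple, undirected, unweighted signed graphs stored as adjacency arrays. We first give a solver with relative error $\epsilon$, in the energy norm or in the maximum norm, that runs in $\tilde O(\min\{m,n/\epsilon^2\})$ time. We then estimate all five measures in $\tilde O(\min\{m,n+\Delta/\epsilon^2\})$ time, where $\Delta$ is the maximum degree, with error at most $\epsilon$ times the energy of the equilibrium. Polarization can be approximated within a factor $1\pm\epsilon$ in $\tilde O(n/\epsilon^2+n^{4/3}/\epsilon^{2/3})$ time on every such graph. For opinion maximization with $k$ nodes, we obtain a $1-\epsilon$ fraction of the optimal gain in $\tilde O(n/\epsilon^2+k\Delta)$ time, provided that the internal opinions are bounded away from $\pm1$. Finally, we prove that the first two running times are worst-case optimal up to logarithmic factors, and that a relative approximation of disagreement or internal conflict needs $\Omega(m)$ queries in the worst case.

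## I. Introduction

Online social networks record hostile relationships as well as friendly ones, and both kinds shape what their users say. The Friedkin-Johnsen (FJ) model [2], a standard description of opinion formation, accommodates both when it is placed on a signed graph. Its equilibrium is $z=(\mathbf I+L)^{-1}s$, where $L$ is the signed Laplacian and $s$ is the vector of internal opinions.

Zhou, Sun, Xu, Li, and Zhang [1] gave an $\tilde O(m)$-time solver for this system. Their main theorem uses it to approximate the internal conflict $I$, disagreement $D$, and polarization $P$ with relative error $\epsilon$, and the disagreement with friends $F$ and agreement with opponents $E$ with additive error $\epsilon$. On dense graphs this time is quadratic in $n$.

Random walks and random forests can avoid reading the whole graph [3]–[8]. However, their errors are additive on the scale of the *internal* opinions, typically $\epsilon$ per node or $\epsilon n$ per measure. That scale can be far too coarse, since negative edges make opinions cancel. On the all-negative complete graph, for example, $D=O(1)$ and $nP=O(1/n)$ for every $s\in[-1,1]^n$. To obtain relative errors from these guarantees, one must pay powers of the degree.

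In this paper we obtain errors on the scale of the *equilibrium* without this loss. All results concern simple, undirected, unweighted signed graphs, and all algorithms are randomized. Our main contributions are as follows.

- We solve $(\mathbf I+L)z=s$ in $\tilde O(\min\{m,n/\epsilon^2\})$ time, either with the energy-norm guarantee of [1] or with error $\epsilon\|z\|_\infty$ at every node (Theorem IV.4).
- We estimate $I,D,F,E$ within $\epsilon\sqrt{nP\cdot D}$, and $nP$ within $\epsilon\sqrt{nP(nP+D)}$, in $\tilde O(\min\{m,n+\Delta/\epsilon^2\})$ time. We also approximate $P$ within a factor $1\pm\epsilon$ in $\tilde O(n/\epsilon^2+n^{4/3}/\epsilon^{2/3})$ time (Theorem V.2). The main theorem of [1] is the high-accuracy end of this result.
- We approximate the optimal gain in opinion maximization within a factor $1-\epsilon$ in $\tilde O(n/\epsilon^2+k\Delta)$ time, when the internal opinions are bounded away from $\pm1$ (Theorem VI.1).
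- We prove that the bounds $\min\{m,n/\epsilon^2\}$ and $\min\{m,n+\Delta/\epsilon^2\}$ are worst-case optimal up to logarithmic factors. We also show that the relative guarantee of [1] for $I$ and $D$ cannot be met on all inputs with $o(m)$ queries (Theorem VII.2).

## II. Preliminaries

This section fixes the notation, the graph model, and the quantities to be computed.

### A. Notations

We write $\mathbf I$ for the identity matrix, $\mathbf 1$ for the all-ones vector, $\mathbf e_u$ for a unit vector, and $\|x\|_K^2=x^\top Kx$. The relation $\preceq$ is the positive semidefinite order, and $a\lesssim b$ means that $a\le Cb$ for an absolute constant $C$.

Throughout, $0<\epsilon<1/2$, and $\tilde O$ hides factors polylogarithmic in $n/\epsilon$. Running times are expected times with unit-cost arithmetic. "With high probability" means with probability at least $1-1/n$.

### B. Signed Graphs and Their Matrices

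Let $\mathcal G=(V,\mathcal E,w)$ be a simple undirected graph without isolated nodes, with signs $w:\mathcal E\to\{\pm1\}$. The degree of $u$ is $d_u$, and the largest and smallest degrees are $\Delta$ and $d_{\min}$. In unit time, an algorithm can obtain $d_u$, or the $i$-th neighbour of $u$ together with the sign of that edge.

For $e=(u,v)$ let $b_e=\mathbf e_u-w(e)\mathbf e_v$. The signed Laplacian is $L=\sum_e b_eb_e^\top$. The same sums over positive and negative edges are $L^+$ and $L^-$. Put
$$M=\mathbf I+L,\qquad \Omega=M^{-1},\qquad W=\operatorname{diag}(d_u+2).$$
Then $\mathbf I\preceq M\preceq 2n\mathbf I$ and $L\preceq 2W$.

For $U\subseteq V$, let $\Omega_U$ be the inverse of the principal submatrix $M_{UU}$, padded with zeros, and let $\Pi_U=\mathbf I-\Omega_UM$. Since $\Omega_UM\Omega_U=\Omega_U$, the matrices $\Omega_UM$ and $\Pi_U$ are complementary $M$-orthogonal projections, and
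$$\Pi_U\Omega\Pi_U^\top=\Omega-\Omega_U.$$
In particular, $\Omega_U\preceq\Omega$. The columns of $\Pi_U$ indexed by $U$ vanish. By the Cauchy-Schwarz inequality, every $\eta$ supported on $U$ satisfies
$$\eta\eta^\top\preceq\|\eta\|_M^2\,\Omega_U.\tag{1}$$

### C. Friedkin-Johnsen Model on Signed Graphs

For internal opinions $s\in[-1,1]^n$, the equilibrium is $z=\Omega s$. The measures studied in [1] are
$$I=\|s-z\|_2^2=\|Lz\|_2^2,\quad D=z^\top Lz,\quad F=z^\top L^+z,\quad E=z^\top L^-z,\quad P=\|z\|_2^2/n.$$
The *energy* of the equilibrium is $\|z\|_M^2=s^\top z=nP+D\le n$.

## III. Sampling the Edges of a Signed Graph

In this section we show that the degrees alone suffice to build a good preconditioner. The diagonal bound below is known for unsigned and balanced graphs [6], [7]. We include the short proof for arbitrary signs.

**Lemma III.1.** *Every row of $\Omega$ and of $\Pi_U$ has $\ell_1$ norm at most $1$. Moreover, $\Omega_{uu}\le 2/(d_u+2)$, and for $e=(u,v)$,*
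$$\tau_e:=b_e^\top\Omega b_e\le\frac4{d_u+2}+\frac4{d_v+2}.$$

*Proof.* Let $y=\Omega x$, and let $u$ maximize $|y_u|$. Then $(1+d_u)|y_u|\le|x_u|+d_u|y_u|$, so $\|y\|_\infty\le\|x\|_\infty$.

If instead $y=\Pi_Ux$, then $y=x$ outside $U$ and $My=0$ on $U$. The same inequality shows that a nonzero maximum of $|y_u|$ cannot occur in $U$. This proves both row bounds.

Because the graph is simple,
$$(1+d_u)\Omega_{uu}=1+\sum_{v\sim u}w(u,v)\Omega_{vu}\le 2-\Omega_{uu}.$$
Finally, $\tau_e\le2\Omega_{uu}+2\Omega_{vv}$, since $\Omega$ is positive definite. ∎

Given *rates* $r_u\in(0,\infty]$, let each node $u$ mark each incident edge independently with probability $\min\{1,r_u\}$. Let $p_e$ be the probability that $e$ is marked at least once. Put $\xi_e=1/p_e$ if it is marked, and $\xi_e=0$ otherwise. The sampled matrix is
$$\tilde M=\mathbf I+\sum_e\xi_eb_eb_e^\top.$$
By skipping geometrically through the adjacency arrays, we generate it in time $\tilde O(n+\sum_ud_u\min\{1,r_u\})$, which is never more than $\tilde O(m)$.

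The $\xi_e$ are independent with mean $1$. Their variances $\nu_e=1/p_e-1$ satisfy
$$\nu_e\le\min\{1/r_u,1/r_v\},\qquad e=(u,v).\tag{2}$$
We call the rates *$\kappa$-dense* if $r_u\ge\kappa/(d_u+2)$ for all $u$. For such rates, Lemma III.1 gives
$$\nu_e\tau_e\le 8/\kappa.\tag{3}$$

We use the operator form of the solver for symmetric diagonally dominant (SDD) systems. Positive off-diagonal entries are handled by the double cover of [1], [11].

**Lemma III.2** ([9], [10]). *Let $K$ be a positive definite SDD matrix of order at most $n$, with $\mu$ nonzero entries and condition number polynomial in $n$. In time $\tilde O(\mu)$, and with probability at least $1-n^{-3}$, one can construct an implicit symmetric matrix $Z$ with $\frac{19}{20}K^{-1}\preceq Z\preceq\frac{21}{20}K^{-1}$. It can be applied to a vector in time $\tilde O(\mu)$.*

**Lemma III.3.** *Fix $O(\log n)$ sets $U\subseteq V$. In time $\tilde O(n)$, and with probability $1-O(n^{-2})$, one can construct a matrix $M_0$ with $O(n\log n)$ nonzero entries and symmetric matrices $Z_U$, each applicable in time $\tilde O(n)$, such that*
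$$\tfrac{19}{20}M\preceq M_0\preceq\tfrac{21}{20}M,\qquad \tfrac34\Omega_U\preceq Z_U\preceq\tfrac54\Omega_U.$$

*Proof.* Let $M_0$ be sampled with $r_u=\kappa/(d_u+2)$ and $\kappa=C\log n$. The number of marked edges is $O(n\log n)$ by the Chernoff bound.

The matrix $\Omega^{1/2}M_0\Omega^{1/2}$ has mean $\mathbf I$ and is a sum of independent positive semidefinite matrices. Each random summand has norm at most $\tau_e/p_e\le8/\kappa$, and the deterministic part can be split into summands that are equally small.

For summands of norm at most $R$, the matrix Chernoff bound [13] places all eigenvalues in $[1-t,1+t]$ except with probability $2ne^{-t^2/(3R)}$. Take $t=1/20$. The resulting inequalities pass to principal submatrices. Apply Lemma III.2 to each $(M_0)_{UU}$. ∎

Every algorithm below begins with this construction. All subsequent expectations are conditional on its successful outcome.

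## IV. Signed Laplacian Solver

In this section we run a preconditioned iteration that draws a new edge sample at every step. We control the whole second-moment matrix of the error, which is what the later sections require.

### A. One Sampled Step

A *step on $U$* draws a fresh $\tilde M$, with rates that may depend on the current vector $x$, and sets
$$x\leftarrow x+Z_U(s-\tilde Mx).$$
Its *target* is $x^*=\Pi_Ux+\Omega_Us$. This is the vector that agrees with $x$ outside $U$ and satisfies $Mx^*=s$ on $U$. A step leaves the target unchanged, and the error $x-x^*$ is supported on $U$. For $U=V$ the target is $z$.

**Lemma IV.1.** *Let $x$ be a random vector, and let $\eta$ and $\eta_+$ be the errors before and after a step on $U$ with $\kappa$-dense rates.*

1. *If $\mathbb E[\eta\eta^\top]\preceq a\Omega_U$ and $\mathbb E[\nu_e(b_e^\top x)^2]\le\beta$ for every edge meeting $U$, then $\mathbb E[\eta_+\eta_+^\top]\preceq(a/16+2\beta)\Omega_U$.*
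2. *$\mathbb E\|\eta_+\|_M^2\le\frac1{16}\mathbb E\|\eta\|_M^2+\frac{13}\kappa\mathbb E\|x\|_L^2$.*

*Proof.* Let $R=\mathbf I-Z_UM$. Since $Z_U(s-Mx^*)=0$,
$$\eta_+=R\eta+Z_U\zeta,\qquad \zeta=\sum_e(1-\xi_e)(b_e^\top x)b_e.$$
Given the past, $\zeta$ has mean zero and covariance $\sum_e\nu_e(b_e^\top x)^2b_eb_e^\top$. Hence the cross terms vanish. Edges that do not meet $U$ are annihilated by $Z_U$.

On the block $U$, write $Z_U=M_{UU}^{-1/2}(\mathbf I+H)M_{UU}^{-1/2}$, where $\|H\|\le1/4$. This gives
$$\|R\eta\|_M\le\tfrac14\|\eta\|_M,\qquad R\Omega_UR^\top\preceq\tfrac1{16}\Omega_U,\qquad Z_UMZ_U\preceq\tfrac{25}{16}\Omega_U.$$
The first claim follows from $\sum_eb_eb_e^\top\preceq M$. The second follows from $\|Z_Ub_e\|_M^2\le\frac{25}{16}\tau_e$ and (3). ∎

### B. Sampling According to the Current Opinions

An edge produces large noise only if one of its ends has a large opinion. For a budget $N\ge128n$, we therefore use the rates
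$$r_u(x)=\frac{N/n}{d_u+2}+\frac{Nx_u^2}{\|x\|_W^2},\tag{4}$$
omitting the second term when $x=0$. These rates are $(N/n)$-dense, and $\sum_ud_ur_u(x)\le2N$. By (2), they also satisfy
$$\nu_e(b_e^\top x)^2\le2\nu_e(x_u^2+x_v^2)\le4\|x\|_W^2/N.\tag{5}$$

> **Algorithm 1: AdaptiveSolver$(s,N)$**
> 1. Set $x\leftarrow s$.
> 2. Perform $\ell=\lceil\log_2(8n^2N)\rceil$ steps on $V$, each with the rates (4) for the current $x$.
> 3. Return $x$.

**Lemma IV.2.** *Algorithm 1 takes time $\min\{m,N\}\operatorname{polylog}(N)$. With $\eta=x-z$, its output satisfies*
$$\mathbb E\|\eta\|_M^2\le\frac{53nD}N,\qquad \mathbb E[\eta\eta^\top]\preceq\frac{33\|z\|_W^2}N\,\Omega,\qquad \mathbb E\|x\|_W^2\lesssim\|z\|_W^2.$$

*Proof.* The time bound follows from $\sum_ud_ur_u\le2N$. The initial error is $Lz$, and $\|Lz\|_M^2\le4n^2D\le8n^2\|z\|_W^2$.

Let $\alpha=\mathbb E\|\eta\|_M^2$ at some step. Then $\mathbb E\|x\|_L^2\le2D+2\alpha$. By Lemma IV.1(2), the next value is at most $\alpha/2+26nD/N$. Iterating $\ell$ times proves the first bound.

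Next, suppose that $\mathbb E[\eta\eta^\top]\preceq a\Omega$. By (1), this holds initially with $a=8n^2\|z\|_W^2$. Lemma III.1 gives
$$\mathbb E\|x\|_W^2\le2\|z\|_W^2+2a\sum_u(d_u+2)\Omega_{uu}\le2\|z\|_W^2+4na.\tag{6}$$
By (5) and Lemma IV.1(1), after the step we may replace $a$ by
$$\frac a{16}+\frac{16\|z\|_W^2+32na}N\le\frac a2+\frac{16\|z\|_W^2}N.$$
Iterating proves the second bound, and (6) then gives the third. ∎

### C. Sweeping the Degree Classes

A bound $a\Omega$ on the second moment is most informative at nodes of high degree. For the maximum norm, we therefore determine the nodes in decreasing order of degree, freezing each class before treating the next.

Let $J=\lfloor\log_2(\Delta+2)\rfloor$ and $U_j=\{u:d_u+2<2^{j+1}\}$. Thus $U_J=V$ and $U_0=\emptyset$. The algorithm also accepts a set $B$ of nodes whose edges are all read.

> **Algorithm 2: SweepSolver$(s,B,\epsilon)$**
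> 1. Set $\kappa=(100J/\epsilon)^2$. Let $r_u=\infty$ on $B$, and $r_u=\kappa/(d_u+2)$ elsewhere.
> 2. For $j=J,\dots,1$, set $x$ to zero on $U_j$ and perform $\lceil\log_2(2n^4\kappa)\rceil$ steps on $U_j$.
> 3. Return $x$.

**Lemma IV.3.** *Let $\Lambda=\max\{\|z\|_\infty/n,\ \max_{u\notin B}|z_u|\}$. Algorithm 2 takes time $\tilde O(\min\{m,n/\epsilon^2+|B|\Delta\})$, and $\mathbb E(x_i-z_i)^2\le(\epsilon\Lambda/4)^2$ for every $i$.*

*Proof.* The time bound is immediate from the rates. Let $z^{(j)}$ be the target in phase $j$, so that $z^{(J)}=z$, and let $z^{(0)}$ be the output. Put
$$\Lambda_j=\Lambda+\max_i\big(\mathbb E(z_i^{(j)}-z_i)^2\big)^{1/2}.$$

The initial error in phase $j$ is the restriction of $-z^{(j)}$ to $U_j$. By (1), its second moment is at most $a\Omega_{U_j}$ with $a=2n^4\Lambda_j^2$.

Suppose that a bound $a\Omega_{U_j}$ holds at some step. An edge that meets $U_j$ and has $\nu_e>0$ avoids $B$, and it has $\nu_e\le2^{j+1}/\kappa$ by (2). Using (3),
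$$\mathbb E[\nu_e(b_e^\top x)^2]\le2\nu_e\cdot4\Lambda_j^2+2a\nu_e\tau_e\le\frac{2^{j+4}\Lambda_j^2+16a}\kappa.$$
Lemma IV.1(1) therefore replaces $a$ by at most $a/2+2^{j+5}\Lambda_j^2/\kappa$. The final error $\eta^{(j)}$ of the phase obeys the bound with $a=2^{j+7}\Lambda_j^2/\kappa$.

For $v\in U_j\setminus U_{j-1}$, Lemma III.1 gives $\Omega_{vv}\le2^{1-j}$. Hence
$$\mathbb E(\eta^{(j)}_v)^2\le256\Lambda_j^2/\kappa.\tag{7}$$

Since $Mz^{(j)}=s$ on $U_j\supseteq U_{j-1}$, the next target is
$$z^{(j-1)}=z^{(j)}+\Pi_{U_{j-1}}\eta^{(j)}.$$
The last term depends only on the coordinates covered by (7). The rows of $\Pi_{U_{j-1}}$ have $\ell_1$ norm at most $1$, so Minkowski's inequality gives $\Lambda_{j-1}\le(1+16/\sqrt\kappa)\Lambda_j$. Thus $\Lambda_0\le e^{0.16\epsilon}\Lambda\le(1+\epsilon/4)\Lambda$. ∎

Let $\theta_k(z)$ denote the average of the $k$ largest numbers $|z_i|$. In particular, $\theta_1(z)=\|z\|_\infty$.

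**Theorem IV.4.** *Let $\mathcal G$ be a simple signed graph, and let $z=(\mathbf I+L)^{-1}s$. Each of the following can be computed with high probability.*

1. *A vector $x$ with $\|x-z\|_{\mathbf I+L}\le\epsilon\|z\|_L\le\epsilon\|z\|_{\mathbf I+L}$, in time $\tilde O(\min\{m,n/\epsilon^2\})$.*
2. *For a given $1\le k\le n$, a vector $x$ with $\|x-z\|_\infty\le\epsilon\theta_k(z)$, in time $\tilde O(\min\{m,n/\epsilon^2+k\Delta\})$. For $k=1$ this time is $\tilde O(\min\{m,n/\epsilon^2\})$.*

*Proof.* For the first part, run Algorithm 1 independently $O(\log n)$ times with $N=Cn/\epsilon^2$. By Markov's inequality, each output is within $\epsilon\sqrt D/4$ of $z$ in the $M$-norm with probability at least $0.9$. With high probability, more than half of them are.

Return the output whose median $M_0$-distance to the outputs is smallest. By the triangle inequality, its error is at most $3\sqrt{21/19}\cdot\epsilon\sqrt D/4\le\epsilon\sqrt D$.

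For the second part, take the coordinatewise median of $O(\log(n/\epsilon))$ runs of Algorithm 2 with accuracy $\epsilon/4$. By Chebyshev's and Chernoff's inequalities, its maximum error is at most $\epsilon\Lambda/4$, except with probability $(\epsilon/n)^3$.

Start from $x=0$, whose error is at most $n\theta_k(z)$. In each round, let $B$ consist of the $k$ largest coordinates of $|x|$, and replace $x$ by this median. If the current maximum error is $\gamma$, then $\Lambda\le\theta_k(z)+2\gamma$. The new error is therefore at most $\epsilon\theta_k(z)/4+\gamma/2$. After $\lceil\log_2(2n/\epsilon)\rceil$ rounds it is at most $\epsilon\theta_k(z)$. ∎

## V. Fast Evaluation of Social Phenomena

A quadratic measure can be estimated with far fewer samples than the whole vector. We evaluate it on two independent approximate solutions, so that their errors are not squared.

> **Algorithm 3: SampleQuan$(s,N)$**
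> 1. Obtain $x,x'$ from two independent runs of AdaptiveSolver$(s,N)$.
> 2. Draw fresh weights $\xi_e$ with the rates $r_u(x)$.
> 3. Let $\tilde F$ and $\tilde E$ be the sums of $\xi_e(b_e^\top x)(b_e^\top x')$ over the positive and negative edges, respectively.
> 4. Return $\tilde F$, $\tilde E$, $\tilde D=\tilde F+\tilde E$, $\tilde I=(s-x)^\top(s-x')$, and $\tilde P=x^\top x'/n$.

**Lemma V.1.** *Let $\sigma^2=\Delta\cdot nP/N$. Then $\mathbb E(\tilde X-X)^2\lesssim\sigma^2D$ for $X\in\{I,D,F,E\}$, and $\mathbb E(n\tilde P-nP)^2\lesssim\sigma^2(nP+D)$.*

*Proof.* Let $\eta=x-z$, $\eta'=x'-z$, and $S=\mathbb E[\eta\eta^\top]$. Since $\|z\|_W^2\le3\Delta\cdot nP$, Lemma IV.2 gives
$$S\preceq99\sigma^2\Omega,\qquad \operatorname{tr}(MS)\le D.$$
If $0\preceq K\preceq M$, then $K\Omega K\preceq K$. Using also the independence of $\eta$ and $\eta'$, we obtain
$$\mathbb E(z^\top K\eta)^2\lesssim\sigma^2z^\top Kz,\qquad \mathbb E(\eta^\top K\eta')^2=\operatorname{tr}(KSKS)\lesssim\sigma^2\operatorname{tr}(KS)\le\sigma^2D.\tag{8}$$

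Now expand
$$x^\top Kx'-z^\top Kz=z^\top K(\eta+\eta')+\eta^\top K\eta'.$$
Taking $K=\mathbf I$ proves the claim for $P$. For the internal conflict,
$$\tilde I-I=-z^\top L(\eta+\eta')+\eta^\top\eta',$$
and (8) applies with $K=L$ and $K=\mathbf I$.

Taking $K=L^\pm$ shows that $x^\top L^+x'$ and $x^\top L^-x'$ estimate $F$ and $E$ with mean square error $O(\sigma^2D)$. Given $x$ and $x'$, the sums $\tilde F$ and $\tilde E$ are unbiased estimates of these two numbers. By (5), their conditional variances are at most $4\|x\|_W^2\|x'\|_L^2/N$. By independence and Lemma IV.2, this has expectation $O(\sigma^2D)$. The claim for $D=F+E$ follows. ∎

We can now state the main theorem.

**Theorem V.2.** *Let $\mathcal G$ be a simple signed graph with internal opinions $s$. The following can be computed with high probability.*

1. *In time $\tilde O(\min\{m,n+\Delta/\epsilon^2\})$, estimates satisfying*
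$$|\tilde X-X|\le\epsilon\sqrt{nP\cdot D}\quad(X=I,D,F,E),\qquad |n\tilde P-nP|\le\epsilon\sqrt{nP(nP+D)}.$$
2. *In time $\tilde O(\min\{m,n+\Delta/\epsilon^2+\Gamma\})$, an estimate satisfying $|\tilde P-P|\le\epsilon P$, where*
$$\Gamma=\min\Big\{(n\Delta/\epsilon)^{2/3},\ \frac\Delta\epsilon\sqrt{n/d_{\min}}\Big\}.$$

*The second running time is always $\tilde O(n/\epsilon^2+n^{4/3}/\epsilon^{2/3})$. It is $\tilde O(n+\Delta/\epsilon^2)$ when $\Delta=O(d_{\min})$.*

*Proof.* For the first part, take $N=C(n+\Delta/\epsilon^2)$ in Lemma V.1. Apply Chebyshev's inequality and return the medians of $O(\log n)$ runs.

For the second part, take $N=C(n+\Delta/\epsilon^2+\Gamma)$ and $U=\{u:d_u\le N/n\}$. At most $N$ edges meet $U$, so we can afford to read all of them. Let $x,x'$ be as in Algorithm 3, and consider their targets on $U$:
$$y=z+\Pi_U\eta,\qquad y'=z+\Pi_U\eta'.$$
We first analyze the estimate $y^\top y'$ of $nP$.

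The second moment $S'$ of $\Pi_U\eta$ satisfies $S'\preceq99\sigma^2(\Omega-\Omega_U)\preceq99\sigma^2\mathbf I$. Every node $v\notin U$ has degree at least $\delta=\max\{N/n,d_{\min}\}$, so $\mathbb E\eta_v^2\lesssim\sigma^2/\delta$. The matrix $\Pi_U$ uses only these coordinates, and its rows have $\ell_1$ norm at most $1$. Therefore $\operatorname{tr}S'\lesssim n\sigma^2/\delta$, and
$$\mathbb E(y^\top y'-nP)^2\lesssim z^\top S'z+\operatorname{tr}(S'^2)\lesssim(nP)^2\Big(\frac\Delta N+\frac{\Delta^2n}{N^2\delta}\Big).$$
The bracket is $O(\epsilon^2/C)$. If the first term attains the minimum in $\Gamma$, this follows from $\delta\ge N/n$. Otherwise it follows from $\delta\ge d_{\min}$.

To compute $y$, perform $t$ steps on $U$ from $x$, with rate $\infty$ on $U$ and rate $1/(d_u+2)$ elsewhere. Every edge meeting $U$ then has $\xi_e=1$, so these steps have no noise. By the contraction in the proof of Lemma IV.1, the result $\hat y$ satisfies
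$$\|\hat y-y\|_M\le4^{-t}\|x-y\|_M\le4^{-t}\|\eta\|_M.$$
Compute $\hat y'$ in the same way. Since $\mathbb E\|\eta\|_M^2\le D\le2n\|z\|_2^2$, the Cauchy-Schwarz inequality gives
$$\mathbb E|\hat y^\top\hat y'-y^\top y'|\lesssim4^{-t}n\|z\|_2^2.$$
Thus, for $t=O(\log(n/\epsilon))$ and large $C$, the estimate $\hat y^\top\hat y'/n$ is within $\epsilon P$ of $P$ with probability at least $0.9$. Again take a median.

The last two assertions follow from $\Delta\le n$ and $\sqrt{n\Delta}/\epsilon\le n+\Delta/\epsilon^2$. ∎

**Remark 1.** Theorem V.2 contains the guarantees of [1]. We have $\sqrt{nP\cdot D}\le n$, $I\ge\|Ls\|_2^2/(4n^2)$, and $D\ge I/(2n)$. Accuracy $\epsilon\min\{1/n,\|Ls\|_2^2/(8n^4)\}$ therefore gives relative error $\epsilon$ for $I$ and $D$, and additive error $\epsilon$ for $F$ and $E$. The time is $\tilde O(m)$, with a logarithmic dependence on $\|Ls\|_2$ as in [1]. If $Ls=0$, these four measures vanish.

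**Remark 2.** Suppose that $D\ge\lambda nP$ for a known constant $\lambda>0$. This holds for every $s$ when $L\succeq\lambda\mathbf I$, that is, when the graph is sufficiently far from balanced. Since $D^2\le nP\cdot I$, we have $\sqrt{nP\cdot D}\le\min\{D\lambda^{-1/2},I\lambda^{-3/2}\}$. In this case $I$ and $D$ are approximated with relative error $\epsilon$ in time $\tilde O(n+\Delta/\epsilon^2)$.

## VI. Overall Opinion Optimization

We next apply the maximum-norm solver to the problem OpinionMax of [1]. It asks for $y\in[-1,1]^n$, differing from $s$ in at most $k$ coordinates, that maximizes $g(y)=h^\top y$, where $h=\Omega\mathbf 1$. Let $y^*$ be an optimal solution, and let $H_k=k\theta_k(h)$. By Lemma III.1, $H_k\le k$.

> **Algorithm 4: SampleOpin$(s,k,\epsilon)$**
> 1. Use Theorem IV.4(2) to compute $\bar h$ with $\|\bar h-h\|_\infty\le\epsilon\theta_k(h)/4$.
> 2. Select the $k$ nodes with the largest values of $|\bar h_i|-s_i\bar h_i$.
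> 3. Return $y$ with $y_i=\operatorname{sign}(\bar h_i)$ on these nodes, and $y_i=s_i$ elsewhere.

**Theorem VI.1.** *Algorithm 4 takes time $\tilde O(\min\{m,n/\epsilon^2+k\Delta\})$, and with high probability $g(y^*)-g(y)\le\epsilon H_k$. If $\|s\|_\infty\le1-\rho$ for some $\rho>0$, then on the same event*
$$g(y)-g(s)\ge(1-\epsilon/\rho)\,\big(g(y^*)-g(s)\big).$$

*Proof.* The output maximizes $\bar h^\top y$ over feasible vectors, and $\|y^*-y\|_1\le4k$. Hence
$$g(y^*)-g(y)\le(h-\bar h)^\top(y^*-y)\le\epsilon H_k.$$
If $\|s\|_\infty\le1-\rho$, changing the $k$ nodes with the largest $|h_i|$ gains at least $\rho H_k$. This proves the second claim. ∎

Replacing $\epsilon$ by $\epsilon/k$ gives the additive guarantee of [1], for every $s$, in time $\tilde O(\min\{m,nk^2/\epsilon^2\})$.

## VII. Lower Bounds

In this section $s=\mathbf 1$, the underlying graph is known, and only the signs are hidden. A query reveals the sign of one edge. We first determine how the measures respond to rare negative edges.

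**Lemma VII.1.** *In a $\Delta$-regular graph with $\Delta\ge200$, make each edge negative independently with probability $q\le1/(50\Delta)$. Then*
$$\frac{d}{dq}\mathbb E[nP]\le-6m,\qquad \frac d{dq}\mathbb E[D]\ge2m,$$
*and both $nP$ and $D$ have variance at most $2n$.*

*Proof.* Let $\bar\Omega$ be the matrix $\Omega$ of the all-positive signing. It is stochastic, and its entries are at most $2/\Delta$ by Lemma III.1 and positive definiteness. Comparing Neumann series gives $|\Omega|\le\bar\Omega$ entrywise.

Let $d^-$ be the vector of negative degrees. Then $\mathbf 1-z=\Omega L\mathbf 1=2\Omega d^-$, so $0\le\mathbf 1-z\le2\bar\Omega d^-$.

Fix $e=(u,v)$. Let $z^+$ and $z^-$ be the equilibria when $e$ is forced to be positive and negative, and let $\Omega^+$ correspond to the first case. For every node $i$,
$$\mathbb E(1-z_i^\pm)\le2q\Delta+8/\Delta\le1/12.$$
Subtracting the two linear systems gives
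$$z^--z^+=-2\Omega^+(z_v^-\mathbf e_u+z_u^-\mathbf e_v).$$
This vector has $\ell_1$ norm at most $4$. Changing the sign of $e$ therefore changes $\mathbf 1^\top z$ by at most $4$, $nP$ by at most $8$, and $D=\mathbf 1^\top z-nP$ by at most $12$. The Efron-Stein inequality bounds both variances by $144qm\le2n$.

For the means, write
$$\|z^-\|_2^2-\|z^+\|_2^2=-2\sum_{y\in(z^+,z^-)}\big((\Omega^+y)_uz_v^-+(\Omega^+y)_vz_u^-\big).$$
We have $\mathbf 1-\Omega^+y\le(\mathbf 1-z^+)+\bar\Omega(\mathbf 1-y)$, and every coordinate of the right side has mean at most $1/6$. For $a,b\le1$ we have $ab\ge1-(1-a)-(1-b)$. Each of the four products thus has mean at least $3/4$.

Making $e$ negative therefore lowers $nP$ by at least $6$ in expectation, and raises $D$ by at least $6-4=2$. The derivative of an expectation in $q$ is the sum of these expected changes over all edges. ∎

**Theorem VII.2.** *There are absolute constants $\epsilon_0>0$ and $\Delta_0$ such that the following hold for $\epsilon\le\epsilon_0$, $\Delta\ge\Delta_0$, and every algorithm that succeeds with probability at least $0.99$ on every signing.*

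1. *On every $\Delta$-regular graph, estimating $nP$ or $D$ within $\epsilon n$ needs $\Omega(\min\{m,\Delta/\epsilon^2\})$ queries.*
2. *For every multiple $n$ of $\Delta+1$, there is a connected graph with $m=\Theta(n\Delta)$ on which finding $x$ with $\|x-z\|_2\le\epsilon\sqrt n$ needs $\Omega(\min\{m,n/\epsilon^2\})$ queries.*
3. *On every graph, approximating $I$ or $D$ within a factor $1\pm\epsilon$ needs $\Omega(m)$ queries.*

*Proof.* Take $\epsilon_0=10^{-6}$ and $\Delta_0=10^{12}$. Let $q_0=1/(100\Delta)$ and $q_1=(1+\gamma)q_0$, where $10^5/\sqrt n\le\gamma\le1$.

By Lemma VII.1, the means of either measure under $q_0$ and $q_1$ differ by at least $\gamma n/100$. With probability at least $0.999$, the measure is within $\gamma n/1000$ of its mean. On that event, an estimate with error $\gamma n/1000$ identifies $q$.

Each new sign contributes at most
$$\frac{(q_1-q_0)^2}{q_1(1-q_1)}\le2\gamma^2q_0$$
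to the Kullback-Leibler divergence between the two transcripts. By the chain rule and Pinsker's inequality, identifying $q$ needs $\Omega(\Delta/\gamma^2)$ queries. Taking $\gamma=1000\epsilon$ proves part 1 for $\epsilon\ge100/\sqrt n$. For smaller $\epsilon$, the bound at that endpoint is already $\Omega(m)$.

For part 2, take $t$ cliques $V_1,\dots,V_t$ of size $n'=\Delta+1$, and join consecutive cliques by one positive edge. Each clique independently uses $q_0$ or $q_1$ according to a fair bit. Suppose that $\epsilon\ge1/\sqrt{n'}$, and put $\gamma=3\cdot10^5\epsilon$.

Let $z^\circ$ be the equilibrium without the joining edges. Adding an edge $e$ changes the equilibrium by $-\Omega b_eb_e^\top z'$, where $z'$ is the new equilibrium. This change has $\ell_1$ norm at most $4$, so $\|z-z^\circ\|_1\le4t$. Clip a successful output $x$ to $[-1,1]^n$. Then
$$\sum_j\big|\,\|x_{V_j}\|_2^2-\|z^\circ_{V_j}\|_2^2\,\big|\le2\epsilon n+8t\le3\epsilon n.$$
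All but one percent of the summands are at most $\gamma n'/1000$. By the preceding argument applied to each clique, the bit of a uniformly random clique is recovered with probability at least $0.97$.

Suppose that the algorithm makes at most $T$ queries, of which $T_j$ are in $V_j$. Apply the chain rule with the other bits fixed, and then use convexity. The divergence between the transcripts under the two values of bit $j$ is at most
$$2\gamma^2q_0\,\mathbb E[T_j\mid\text{bit }j=0]\le4\gamma^2q_0\,\mathbb E T_j.$$
Its average over $j$ is at most $4\gamma^2q_0T/t$. Pinsker's and Jensen's inequalities force this average to be $\Omega(1)$, so $T=\Omega(n/\epsilon^2)$. For $\epsilon<1/\sqrt{n'}$, the bound at the endpoint is $\Omega(m)$.

For part 3, the all-positive signing has $I=D=0$. If exactly one edge is negative, then $Lz=\Omega L\mathbf 1\ne0$, so $I,D>0$. Detecting a uniformly random negative edge needs $\Omega(m)$ queries. ∎

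For $s=\mathbf 1$, both guarantees of Theorem IV.4 imply $\|x-z\|_2\le\epsilon\sqrt n$, and those of Theorem V.2 imply error at most $\epsilon n$. In addition, the estimates of Theorem V.2 distinguish $s=0$ from a random unit vector, which requires reading $\Omega(n)$ entries of $s$. Markov's inequality transfers these bounds to expected running time.

Hence Theorem IV.4(1), Theorem IV.4(2) with $k=1$, and Theorem V.2(1) are worst-case optimal up to logarithmic factors. So is Theorem V.2(2) on regular graphs.

## VIII. Related Work

**Evaluation of social phenomena.** The closest work is [1], whose model, measures, and optimization problem we adopt. Faster general SDD solvers, such as [12], reduce its logarithmic factors but still read every edge. Neumann, Dong, and Peng [3] and Sun, Sun, Zhou, and Zhang [4] estimate the measures on unsigned graphs by sampling, with additive error on the scale $\epsilon n$. When that accuracy suffices, their algorithms can be faster than ours, since they need not read all of $s$. Our errors are at most $\epsilon(nP+D)$, which can be smaller by a factor of order $\Delta$. The error $\epsilon nP$ of Theorem V.2(2) can be smaller by a factor of order $\Delta^2$.

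**Estimation of equilibrium opinions.** Feng, Li, and Peng [5] estimate one coordinate of a diagonally dominant system. For the FJ model, additive error $\epsilon$ costs $\tilde O(\Delta/\epsilon^2)$ per node. On unsigned graphs, random spanning forests give all opinions with additive error $\epsilon$ in $\tilde O(n/\epsilon^2)$ time [7], [8]. Sun and Zhang [6] extend forest sampling to signed digraphs, with an extra factor that depends on the negative cycles.

Sampling forests in the double cover of [1] would avoid that factor. We therefore do not claim as new the error $\epsilon\|s\|_\infty$ in this time, or its additive consequence for OpinionMax. Theorem IV.4 replaces $\|s\|_\infty$ by $\|z\|_\infty$, which can be smaller by a factor of order $\Delta$. Closing that gap through the additive guarantee would take order $\Delta^2$ times as many forests.

**Sparsification and stochastic iteration.** Lemma III.3 combines the known diagonal bound with leverage-score sampling [14] in its ridge form [15]. Lee [16] earlier constructed sparsifiers of unsigned graphs in sublinear time, allowing an additive error. Preconditioned stochastic iteration with importance sampling appears in [17]. What we add is the second-moment bound for the opinion-dependent rates (4), the sweep over degree classes, and the resulting estimators and lower bounds.

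## IX. Conclusion

In this paper we showed that, on simple unweighted signed graphs, the FJ equilibrium can be approximated with relative error $\epsilon$ in $\tilde O(\min\{m,n/\epsilon^2\})$ time. Its five measures can be estimated on the scale of the equilibrium energy in $\tilde O(\min\{m,n+\Delta/\epsilon^2\})$ time. Both bounds are worst-case optimal up to logarithmic factors. We also obtained relative approximations of polarization and, for internal opinions bounded away from $\pm1$, of the optimal opinion gain.

We have not shown that the term $\Gamma$ for irregular graphs, or the running time for opinion maximization, is optimal. Our proofs use symmetry and the diagonal bound of Lemma III.1, so they do not cover directed graphs or arbitrary edge weights.

## References

[1] X. Zhou, H. Sun, W. Xu, W. Li, and Z. Zhang, "Friedkin-Johnsen model for opinion dynamics on signed graphs," *IEEE Trans. Knowl. Data Eng.*, 2024. arXiv:2407.10680.

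[2] N. E. Friedkin and E. C. Johnsen, "Social influence and opinions," *J. Math. Sociol.*, 1990.

[3] S. Neumann, Y. Dong, and P. Peng, "Sublinear-time opinion estimation in the Friedkin-Johnsen model," *WWW*, 2024. arXiv:2404.16464.

[4] H. Sun, Y. Sun, X. Zhou, and Z. Zhang, "Fast computation and optimization for opinion-based quantities of Friedkin-Johnsen model," *NeurIPS*, 2025. arXiv:2606.26601.

[5] W. Feng, Z. Li, and P. Peng, "Sublinear-time algorithms for diagonally dominant systems and applications to the Friedkin-Johnsen model," arXiv:2509.13112, 2025.

[6] H. Sun and Z. Zhang, "Fast estimation for forest matrix of signed graphs," *ICML*, 2026. arXiv:2606.26608.

[7] H. Sun and Z. Zhang, "Opinion optimization in directed social networks," *AAAI*, 2023. arXiv:2306.16847.

[8] Y. Y. Pilavcı, P.-O. Amblard, S. Barthelmé, and N. Tremblay, "Graph Tikhonov regularization and interpolation via random spanning forests," *IEEE Trans. Signal Inf. Process. Netw.*, 2021.

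[9] D. A. Spielman and S.-H. Teng, "Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems," *SIAM J. Matrix Anal. Appl.*, 2014.

[10] R. Kyng and S. Sachdeva, "Approximate Gaussian elimination for Laplacians: fast, sparse, and simple," *FOCS*, 2016.

[11] K. D. Gremban, *Combinatorial Preconditioners for Sparse, Symmetric, Diagonally Dominant Linear Systems*, Ph.D. thesis, Carnegie Mellon University, 1996.

[12] A. Jambulapati and A. Sidford, "Ultrasparse ultrasparsifiers and faster Laplacian system solvers," *SODA*, 2021.

[13] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[14] D. A. Spielman and N. Srivastava, "Graph sparsification by effective resistances," *SIAM J. Comput.*, 2011.

[15] D. Calandriello, I. Koutis, A. Lazaric, and M. Valko, "Improved large-scale graph learning through ridge spectral sparsification," *ICML*, 2018.

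[16] Y. T. Lee, "Probabilistic spectral sparsification in sublinear time," arXiv:1401.0085, 2014.

[17] J. Yang, Y.-L. Chow, C. Ré, and M. W. Mahoney, "Weighted SGD for $\ell_p$ regression with randomized preconditioning," *SODA*, 2016.
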